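# Lower bounds and nearly optimal radii for trust region algorithms on nonconvex-strongly concave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the choice of radius can improve the MINIMAX-TR algorithm of Yao and Xu when its inner problems and trust region subproblems are solved exactly. For deterministic radius rules that accept every step, we prove nearly matching upper and lower bounds at every accuracy $\epsilon$, provided that the initial gap and the condition number $\kappa$ are not too small. In particular, in a bound of order $\kappa^{a}\epsilon^{-3/2}$ that holds uniformly in $\epsilon$, the exponent can be lowered from $3/2$ to $5/4$ and no further. In a narrower range of moderate accuracies, we construct one problem on which our upper bound is tight up to logarithms for every sequence of radii. This covers randomized radii and rejected steps, and hence MINIMAX-TRACE. At moderate accuracy, both lower bounds are polynomially larger than the second-order oracle complexity of the problem class.

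## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

where $f$ is $\ell$-smooth, has $\rho$-Lipschitz second derivatives and is $\mu$-strongly concave in $y$. Let $\kappa=\ell/\mu$, and let $\Delta$ bound the initial gap in $P$. We express the cost of reaching $\|\nabla P\|\le\epsilon$ through

$$K:=\frac{\ell\Delta}{\epsilon^2},\qquad \nu:=\frac{\rho\kappa^{3/2}\epsilon}{\ell^2},\qquad\text{so that}\quad K\sqrt\nu=\kappa^{3/4}\sqrt\rho\,\Delta\,\epsilon^{-3/2}.\tag{1.2}$$

Yao and Xu [1] apply trust region steps directly to $P$. Their MINIMAX-TR algorithm has a fixed radius and needs $O(\kappa^{3/2}\sqrt\rho\,\Delta\epsilon^{-3/2})$ iterations, as do the cubic methods of [2, 3]. They regard the small radius as its weakness and introduce MINIMAX-TRACE, which adapts the radius.

The oracle complexity of (1.1) has since been determined [5, 6]. Up to logarithms and initialization costs, it is $K\min\{\sqrt\nu,\nu^{2/7},\sqrt\kappa\}$. The algorithms that attain it work with the Moreau envelope of $P$. This leaves open how much of the improvement the steps of [1] can achieve with a better radius.

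### 1.1 Contributions

Throughout, the derivatives of $P$ and the subproblem solutions are exact, and we count iterations until an iterate is $\epsilon$-stationary. A *radius rule* chooses each step deterministically from the values, gradients and Hessians of $P$ at all iterates so far. Like MINIMAX-TR, it never rejects a step.

1. **Upper bound (Theorem 3.2).** If $K\ge\ln(2\kappa)$, an explicit radius rule finds an approximate second-order stationary point in $O(K\min\{\sqrt\nu+\nu,\kappa\}+\ln\ln(16\kappa))$ iterations.
2. **Lower bound for radius rules (Theorem 4.6).** Let $\delta\in(0,1)$ and $K\ge800$, and let $\min\{\nu,\kappa\}$ be large in terms of $\delta$. Then every radius rule needs $\Omega(K\min\{\nu,\kappa\}^{1-\delta})$ iterations.
3. **Lower bound for all radii (Theorem 4.7).** For an absolute constant $C$, let $K\ge800$ and $C\le\nu\le\kappa^{1/C}$. Then there is one problem on which every sequence of radii needs $\Omega(K\nu/\ln^{12}\nu)$ iterations. The radii may be chosen with full knowledge of $f$, and steps may be rejected.

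The table gives the leading terms in units of $K$.

| | $\nu\le1$ | $1\le\nu\le\kappa$ | $\nu\ge\kappa$ |
|---|---|---|---|
| Bound for MINIMAX-TR [1] | $\kappa^{3/4}\sqrt\nu$ | $\kappa^{3/4}\sqrt\nu$ | $\kappa^{3/4}\sqrt\nu$ |
| Oracle complexity [5, 6] | $\sqrt\nu$ | $\nu^{2/7}$ | $\min\{\nu^{2/7},\sqrt\kappa\}$ |
| Radius rules, upper bound | $\sqrt\nu$ | $\nu$ | $\kappa$ |
| Radius rules, lower bound | $\sqrt\nu$ | $\nu^{1-\delta}$ | $\kappa^{1-\delta}$ |

Thus a good radius gives the optimal number of outer iterations when $\nu\le1$, and no radius rule does so when $\nu$ is large. For $\nu\ge\kappa$, every radius rule needs nearly $\sqrt\kappa$ times more iterations than an accelerated first-order method needs gradients.

### 1.2 Related Works

**Cubic regularization.** The rate $\epsilon^{-3/2}$ of Nesterov and Polyak [8] is optimal for nonconvex minimization [12]. Exact cubic steps are trust region steps, and so are the gradient-regularized trust region steps of [4]. Our lower bounds therefore apply to the exact versions of these minimax methods [2, 3, 4], with any parameters.

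**Trust region.** MINIMAX-TRACE is based on TRACE [10]. Cartis, Gould and Toint [11] construct slow examples for Newton-like methods by interpolation. The closest work on radius rules is by Jiang, Marumo, Jiang and Takeda [13], who bound the loss of two restricted classes of rules when problem constants are unknown. In their setting, a fixed radius is optimal if the constants are known. In ours, the constants are known and the loss comes from the steps themselves.

**Minimax problem.** First-order methods solve (1.1) with $\tilde O(K\sqrt\kappa)$ gradients [7]. To our knowledge, the oracle bounds of Zhou et al. [5] and Zhang et al. [6] are the best earlier lower bounds for general radius rules. We take from these papers the realization of a given $P$ through a Fenchel conjugate. Inequality (3.4) also underlies their envelope estimates, and a term of order $K\nu$ occurs in the Newton tracking cost in [5]. Theorem 4.6 uses a resisting oracle in the sense of [16].

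**Self-concordance.** Our upper bound uses weak self-concordance, studied by Goldfarb et al. [14], and standard estimates from [17, Chapter 5]. It is related to the square-root complexity that Dvurechensky and Nesterov [15] obtain by path following in the convex case.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $y^*(x)$ is the maximizer in (1.1). We use the problem class of [1], with no restriction on the dimensions.

**Assumption 2.1.** The function $f$ is twice differentiable, $\ell$-smooth and $\mu$-strongly concave in $y$. Each of the four blocks of $\nabla^2f$ is $\rho$-Lipschitz. The function $P$ has compact sublevel sets, and $P(x_0)-\min P\le\Delta$.

**Lemma 2.2** ([3, Propositions 1 and 2]). Under Assumption 2.1, $\nabla P=\nabla_xf$ and $\nabla^2P=\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, both evaluated at $(x,y^*(x))$. Consequently $-\ell I\preceq\nabla^2P\preceq(\kappa+1)\ell I$.

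A *trust region step* at $x$ is a global minimizer of $g^\top s+\frac12s^\top Hs$ over $\|s\|\le r$ for some $r>0$, where $g=\nabla P(x)$ and $H=\nabla^2P(x)$.

**Lemma 2.3** ([9, Corollary 7.2.2]). A vector $s$ is a trust region step if and only if there is a multiplier $\lambda\ge0$ with

$$(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0.\tag{2.1}$$

**Definition 2.4.** A *trust region sequence* is a sequence $(x_t)$ in which each $x_{t+1}-x_t$ is a trust region step at $x_t$. Its *hitting time* is $T_\epsilon=\inf\{t:\|\nabla P(x_t)\|\le\epsilon\}$. A *radius rule* is a deterministic map from $\ell,\mu,\rho,\Delta,\epsilon$ and $(x_i,P(x_i),\nabla P(x_i),\nabla^2P(x_i))_{i\le t}$ to a trust region step at $x_t$.

Trust region steps are preserved when the variable and the objective are multiplied by positive scalars.

## 3 A Minimax Trust Region Algorithm with Curvature-Based Radii

In this section we use the scaled variable $w=\rho\sqrt\kappa\,x/\mu$ and the function $\Phi(w)=\rho^2P(x)/\mu^3$. Then $\nabla^2\Phi=\nabla^2P/\ell$, the target becomes $\|\nabla\Phi\|\le\nu$, and the initial gap is at most $K\nu^2$. Put

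$$G(w)=\nabla^2\Phi(w)+2I,\qquad\|s\|_w^2=s^\top G(w)s,\qquad(\|g\|_w^*)^2=g^\top G(w)^{-1}g.$$

Lemma 2.2 gives $I\preceq G\preceq(\kappa+3)I$. The algorithm keeps the Euclidean trust region and chooses its radius so that the step has a prescribed length in $\|\cdot\|_w$.

> **Algorithm 1.** Set $\theta_0=\theta:=\min\{1,\sqrt\nu\}/16$. For $t=0,1,\dots$:
>
> 1. Find a trust region step $s_t$ with multiplier $\lambda_t$ such that either $\|s_t\|_{w_t}=\theta_t$, or $\lambda_t=0$ and $\|s_t\|_{w_t}\le\theta_t$. Set $w_{t+1}=w_t+s_t$.
> 2. If $\lambda_i>\nu/(4\theta)$ for all $i\le t$, set $\theta_{t+1}=\theta$.
> 3. Otherwise, output $w_{t+1}$ if $4\sqrt{\kappa+3}\,\theta_t^2\le\nu$, and set $\theta_{t+1}=2\theta_t^2$ if not.

The required step exists. The curve $-(H+\lambda I)^{-1}g$ is continuous for $\lambda>\bar\lambda:=\max\{0,-\lambda_{\min}(H)\}$ and tends to zero as $\lambda\to\infty$. If its local norm never reaches $\theta_t$, it has a limit at $\bar\lambda$. If $\bar\lambda>0$, we add a suitable null vector of $H+\bar\lambda I$ to this limit.

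We first bound the model error in the local norm.

**Lemma 3.1.** Let $\sigma=\|s\|_w\le1/4$, $g=\nabla\Phi(w)$ and $H=\nabla^2\Phi(w)$. Then

$$(1-\sigma)^2G(w)\preceq G(w+s)\preceq(1-\sigma)^{-2}G(w),\tag{3.1}$$

$$\|\nabla\Phi(w+s)-g-Hs\|_{w+s}^*\le2\sigma^2,\tag{3.2}$$

$$\Phi(w+s)\le\Phi(w)+g^\top s+\tfrac12s^\top Hs+\tfrac12\sigma^3.\tag{3.3}$$

*Proof.* In the original variables, the Jacobian of $y^*$ is $Y=-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$. By Lemma 2.2,

$$a^\top(\nabla^2P+2\ell I)a\ge\ell\|a\|^2+\mu\|Ya\|^2\ge\mu\|(a,Ya)\|^2.\tag{3.4}$$

The full Hessian of $f$ is $2\rho$-Lipschitz. So $\mathcal H(t)=\nabla^2f(x+ts,y^*(x+ts))$ is Lipschitz in $t$, with $\|\dot{\mathcal H}\|\le2\rho\|(s,Ys)\|$ almost everywhere. Differentiating the Schur complement gives $\frac d{dt}a^\top\nabla^2P(x+ts)a=(a,Ya)^\top\dot{\mathcal H}(a,Ya)$. After scaling, (3.4) yields

$$\Big|\frac d{dt}\|a\|_{w+ts}^2\Big|\le2\|s\|_{w+ts}\|a\|_{w+ts}^2\quad\text{almost everywhere.}$$

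Taking $a=s$ gives $\|s\|_{w+ts}\le\sigma/(1-t\sigma)$. Integrating for general $a$ then gives (3.1). Now apply (3.1) to $ts$ in the integral Taylor formulas. The left side of (3.2) is at most $\sigma^2/(1-\sigma)^2$, and the remainder in (3.3) is at most $\sigma^3/(3(1-\sigma))$. ∎

The next proof shows that a long step decreases $\Phi$, while a short step also decreases the residual of the model gradient.

**Theorem 3.2.** Under Assumption 2.1, there is a radius rule that reaches a point with $\|\nabla P\|\le\epsilon$ and $\nabla^2P\succeq-5\sqrt{\rho\kappa^{3/2}\epsilon}\,I$ within

$$O\big((K+\ln(2\kappa))\min\{\sqrt\nu+\nu,\kappa\}+\ln\ln(16\kappa)\big)$$

iterations. For $\nu<\kappa$, the rule is Algorithm 1.

*Proof.* Write $g_t,H_t$ for the derivatives of $\Phi$ at $w_t$. The Hessian condition reads $\nabla^2\Phi\succeq-5\sqrt\nu I$.

If $\nu\ge\kappa$, this condition holds everywhere. The step $-(H_t+3(\kappa+1)I)^{-1}g_t$ decreases $\Phi$ by at least $3\|g_t\|^2/(32(\kappa+1))$, so $O(1+K\kappa)$ such steps suffice.

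Now consider Algorithm 1. Let $r_t=\|s_t\|\le\theta_t$, $\pi_t=\lambda_tr_t=\|g_t+H_ts_t\|$ and $\pi_{-1}=\|g_0\|$. If $\lambda_t>0$, then (2.1) and (3.2) give

$$\pi_tr_t=-g_t^\top s_t-s_t^\top H_ts_t\le\pi_{t-1}r_t+2\theta_{t-1}^2\theta_t-\theta_t^2+2r_t^2,\tag{3.5}$$

where $\theta_{-1}=0$. Let $t_0$ be the first index with $\lambda_t\le\nu/(4\theta)$, and let $\delta_t=\Phi(w_t)-\Phi(w_{t+1})$. For $t<t_0$, the model decrease equals $\pi_tr_t+\theta^2/2-r_t^2$, and by (2.1) it is at least $\pi_tr_t/2$. We claim that each such step decreases

$$W_t=\Phi(w_t)+\frac{\nu^2}{512}\ln\Big(1+\frac{\pi_{t-1}}\nu\Big)$$

by at least $\nu\theta/4096$.

If $r_t\ge\theta/4$, then $\pi_tr_t\ge\nu\theta/64$, and (3.3) gives $\delta_t\ge3\nu\theta/512$. By (3.5), $\pi_t\le\pi_{t-1}+2\theta$. Hence $W_t-W_{t+1}\ge\nu\theta/512$.

If $r_t<\theta/4$, then (3.3) and (3.5) give

$$\delta_t\ge\pi_tr_t+\theta^2/4,\qquad\pi_{t-1}-\pi_t\ge\theta^2/(2r_t).$$

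The claim is immediate if $\delta_t\ge\nu\theta$. Otherwise $r_t(\nu+\pi_t)\le2\nu\theta$ and $\theta<4\nu$. The logarithm then decreases by at least $\ln(1+\theta/(4\nu))\ge\theta/(8\nu)$, which proves the claim.

Since $\|g_0\|^2\le2(\kappa+1)K\nu^2$, we obtain $t_0=O((K+\ln(2\kappa))(\sqrt\nu+\nu))$.

We have $\pi_{t_0}\le\nu/4$. For $t>t_0$, (3.5) gives $\pi_t\le\pi_{t-1}+2\theta_t$, and this also holds if $\lambda_t=0$. As $\sum_{t>t_0}\theta_t\le3\theta^2$, it follows that $\pi_t\le\nu/2$. By (3.2),

$$\|g_{t+1}\|\le\nu/2+2\sqrt{\kappa+3}\,\theta_t^2.$$

So the output has gradient norm at most $\nu$. Since $2\theta_{t_0+i}=(2\theta)^{2^i}$, it is produced after $O(\ln\ln(16\kappa))$ further steps.

Finally, $H_{t_0}\succeq-\lambda'I$ with $\lambda'=\min\{1,\lambda_{t_0}\}\le4\sqrt\nu$. By (3.1), the output satisfies $G\succeq(1-4\theta)(2-\lambda')I$. Hence $\nabla^2\Phi\succeq-(\lambda'+8\theta)I\succeq-5\sqrt\nu I$. ∎

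## 4 Lower Bounds for Minimax Trust Region Algorithms

In this section we construct functions $\Phi$ on which trust region steps are slow. The following lemma turns them into minimax problems.

**Lemma 4.1.** Let $M^{-1}I\preceq\nabla^2\Psi\preceq MI$, and let $\nabla^2\Psi$ be $M'$-Lipschitz. Let $A\succeq I$ be diagonal and $\Pi\ne0$ a coordinate projection. Suppose that $\Phi(w)=\Psi(Aw)-\frac32\|\Pi w\|^2$ is coercive and that, for some $E>0$,

$$\kappa\ge2M^2\|A\|^2,\qquad\nu\ge EM'M^5,\qquad\Phi(w_0)-\min\Phi\le KE^2/96.\tag{4.1}$$

Put $a_1=96\epsilon^2/(\ell E^2)$ and $a_2=\ell E/(24\epsilon)$. Then $P(x)=a_1\Phi(a_2x)$ arises from a problem satisfying Assumption 2.1 with $x_0=w_0/a_2$. Moreover, $\|\nabla\Phi\|>E/4$ implies $\|\nabla P\|>\epsilon$.

*Proof.* Let $\Psi^*$ be the Fenchel conjugate, let $a_3^2=\mu M/a_1$, and define

$$f(x,y)=a_1\Big[a_2a_3\,y^\top Ax-\Psi^*(a_3y)-\tfrac32a_2^2\|\Pi x\|^2\Big].$$

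Its maximum over $y$ is $P(x)$. Since $\nabla^2\Psi^*=(\nabla^2\Psi\circ\nabla\Psi^*)^{-1}$, this Hessian lies between $M^{-1}I$ and $MI$ and is $M^3M'$-Lipschitz. Hence

$$\nabla_{xx}^2f=-\tfrac\ell2\Pi,\qquad\mu I\preceq-\nabla_{yy}^2f\preceq\mu M^2I\preceq\tfrac\ell2I,\qquad\|\nabla_{xy}^2f\|=\sqrt{\ell\mu M/6}\,\|A\|\le\tfrac\ell2.$$

Only $\nabla_{yy}^2f$ varies. Its Lipschitz constant is at most $a_1a_3^3M^3M'=\rho EM'M^{9/2}/(\sqrt{96}\,\nu)\le\rho$. The gap is at most $\Delta$, and $\nabla P=(4\epsilon/E)\nabla\Phi$. ∎

All our examples contain a *root* coordinate $u_o$ and $T+1$ *guard* coordinates $u_g$, through the function

$$F_0(u)=E\sqrt{E^2+u_o^2}+\sum_{g=1}^{T+1}\gamma_g\big(\tfrac12u_g^2+2\cos u_g\big),$$

where the $\gamma_g\in[1,2]$ are distinct. The guards start at zero and occur in no other term.

A guard at zero has zero gradient and curvature $-\gamma_g$. By (2.1), it forces $\lambda\ge\gamma_g$ and can move only if $\lambda=\gamma_g$. So at most one guard leaves zero in each step, and

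$$\lambda_t\ge1\qquad(0\le t\le T).\tag{4.2}$$

This already gives the high-accuracy rate, which is known in the oracle model [5, 6].

**Lemma 4.2.** Let $\kappa\ge162$ and $\varsigma=\min\{1,\sqrt\nu\}/500$. There is a problem satisfying Assumption 2.1 on which every trust region sequence has $T_\epsilon\ge\lfloor K\varsigma/864\rfloor$.

*Proof.* Let $T+1=\lfloor K\varsigma/864\rfloor$, which we may assume positive. Take $F_0$ with $E=1$ and start at $u_o=T+1$. By (4.2), each step decreases $u_o$ by at most one. Thus $\|\nabla F_0\|\ge1/\sqrt2$ up to time $T$. The gap is at most $9(T+1)$. Apply Lemma 4.1 to $\Phi=\varsigma F_0$ with $A=\Pi=I$ and $(E,M,M')=(\varsigma,9,4\varsigma)$. ∎

### 4.1 The hard instances

We attach to the root a tree of coordinates with $J$ levels of stiffness. When a coordinate takes a long step, the quadratic model pushes its children, called *seeds*, far from zero. The seeds must return before the gradient can be small, and long steps on their way back displace their own children.

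We use two versions. The *static* instance is fixed in advance. The *adaptive* instance also has children called *brakes*, which slow a coordinate at the points that a given rule visits.

**Parameters.** Let $K\ge800$.

- In the static instance, $k=7$, $\eta=1.01$, $Q$ is a large absolute constant, and $J$ is an integer with $\eta^J\ge Q^7$.
- In the adaptive instance, $k\ge7$ is an integer, $\eta=Q^{1-6/k}$, $J=k^2$, and $Q$ is large in terms of $k$.

Constants in $O(\cdot)$ are absolute. In both cases, set

$$\omega_j=\eta^{J-j}\ (j\in\mathbb Z),\quad R=Q^{2k},\quad E=RQ^{-7}\omega_0\ge R,\quad X=\frac{KE}{200},\quad T=\Big\lfloor\frac X{QR}\Big\rfloor.$$

**The tree.** The root has level and depth zero. The root, and every seed of depth at most $T$, has a *cell* $(p,c)$ for each integer $c\in[R-4,XQ^{3T}+4]$, where $p$ denotes the node. Each cell has $J$ seeds as children, one at each level $1,\dots,J$. In the adaptive instance, each cell of a seed $p$ also has one brake, at the level of $p$.

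Write $j(p)$ for the level of $p$. A child $q$ of $p$ has the following parameters.

| | $D_q$ | $b_q$ | $e_q$ |
|---|---|---|---|
| seed | $Q^{-5}(1+\lvert j(q)-j(p)\rvert)^{-2}$ | $Q^2D_q$ | $10Q^2$ |
| brake | $Q^{k-6}$ | $Q^{k-3}$ | $Q^{2-k}$ |

For the children of any one cell,

$$\sum_qb_qe_q=O(1/Q),\qquad\sum_{q\text{ seed}}b_q^2/D_q=O(1/Q),\qquad b_q^2/D_q=Q^k\text{ for a brake}.\tag{4.3}$$

**One-dimensional pieces.** Fix a smooth odd function $\Gamma$ that equals $s$ for $|s|\le1$, vanishes for $|s|\ge4$, and satisfies $|\Gamma'|\le1$. Then $|\Gamma|\le2$. Put $\chi_q(s)=e_q\Gamma(s/e_q)$.

Let $\bar D_q$ equal $D_q$ for $|s|\le4e_q$ and $1$ for $|s|\ge5e_q$, with linear interpolation in between. Define $\phi_q$ by

$$\phi_q(0)=\phi_q'(0)=0,\qquad\phi_q''=\bar D_q+2b_q|\chi_q''|.$$

For $|s|\le e_q$ we have $\phi_q(s)=D_qs^2/2$ and $\chi_q(s)=s$. For a seed and $s\ge5e_q$, we have $\phi_q''(s)=1$ and $\phi_q'(s)=s+O(Q^2)$.

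Fix also a smooth $\vartheta:\mathbb R\to[0,1]$ that is zero on $(-\infty,\frac14]$ and one on $[\frac12,\infty)$. Put

$$\Omega_c(s)=Q^k\,\vartheta(s/c)\int_s^\infty(v-s)\,\Gamma'(v-c)^2\,dv.$$

This function is nonnegative and supported in $[c/4,c+4]$. Differentiation gives

$$\Omega_c'=O(Q^k),\qquad\Omega_c''(s)=Q^k\Gamma'(s-c)^2+\zeta_c(s),\qquad|\zeta_c|+|\zeta_c'|=O(Q^k/c).\tag{4.4}$$

**The function.** For a set $S$ of cells, define

$$F_S(u)=F_0(u)+\sum_q\phi_q(u_q)+\sum_{(p,c)\in S}\ \sum_{q\text{ child of }(p,c)}b_q\Gamma(u_p-c)\chi_q(u_q)+\sum_{\substack{(p,c)\in S\\\text{with a brake}}}\Omega_c(u_p).$$

Let $\Phi_S(w)=F_S(Aw)$, where $A$ is diagonal with entry $Q^{j(p)/2}$ at node $p$ and entry one at each guard. At $w_0$, the root equals $X$ and all other coordinates are zero.

In the static instance, $S$ contains all cells. In the adaptive instance, $S$ will be chosen during the run and will satisfy

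$$\sum_{c:(p,c)\in S}\frac1c\le\frac{18}R\qquad\text{for every seed }p.\tag{4.5}$$

We first check that these functions can be used in Lemma 4.1.

**Lemma 4.3.** Let $\Pi$ project onto the root and the guards. In both instances, $\Psi=F_S+\frac32\|\Pi u\|^2$ satisfies the Hessian conditions of Lemma 4.1 with $M=M'=J^2Q^{3k}$. The function $\Phi_S$ is coercive, and $\Phi_S(w_0)-\min\Phi_S\le KE^2/96$.

*Proof.* Let $\varsigma=Q^{-k-1}$. By Young's inequality, the second derivative of a coupling term $b_q\Gamma\chi_q$ in a direction $v$ is at least

$$-\Big(b_q|\Gamma''\chi_q|+\frac{b_q^2\Gamma'^2}{(1-\varsigma)D_q}\Big)v_p^2-\Big(2b_q|\chi_q''|+(1-\varsigma)D_q\chi_q'^2\Big)v_q^2.$$

Subtracting the second bracket from $\phi_q''$ leaves at least $\varsigma\min\{D_q,1\}\ge1/M$.

Now consider the terms in which $p$ is the parent. At most nine cells contribute to the first bracket. For a brake, the part $Q^k\Gamma'^2$ is cancelled by $\Omega_c''$. So by (4.3)–(4.5), these terms add at least $-O(1/Q)$ to the coefficient of $v_p^2$. They vanish unless $u_p\ge(R-4)/4$. In that region the remaining coefficient is one for a seed and at least three for the root. Hence $\nabla^2\Psi\succeq I/M$.

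Near any point, each coordinate occurs in $O(J)$ nonzero terms, counting $\sum_c\Omega_c(u_p)$ as one term. Each term involves at most two coordinates. Its Hessian is bounded and Lipschitz with constant $O(Q^{3k-7})$, the largest contribution being $b_q/e_q^2$ for a brake. Bounding spectral norms by row sums gives the other two Hessian conditions.

The function $F_S$ is a sum of bounded terms and of coercive terms in the separate coordinates, so it is coercive. The coupling terms with parent $p$ total $O(1/Q)$. For a seed, they vanish unless $u_p\ge R-8$, where $\phi_p\ge1$. Therefore $F_S\ge F_0-1$, and the gap is at most $EX+8(T+1)+1\le2EX=KE^2/100$. ∎

### 4.2 The effect of one step

Consider a trust region sequence and write $u=Aw_t$, $u^+=Aw_{t+1}$ and $z_j=Q^j/\lambda_t$. By (4.2), $z_0\le1$. Equation (2.1) becomes

$$\big(\nabla^2F_S(u)+\lambda_tA^{-2}\big)(u^+-u)=-\nabla F_S(u),\tag{4.6}$$

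where $\lambda_tA^{-2}$ has entry $1/z_{j(p)}$ at node $p$. Put

$$d_p=u_p-u_p^+,\qquad\alpha_q=\frac{D_qz_{j(q)}}{1+D_qz_{j(q)}}.$$

We follow at most one coordinate at each level, called its *leader*. At time zero, the root is the only leader. After each step, the *candidates* are:

- the previous leaders;
- the seeds of every cell $(p,c)$ such that $p$ was a leader and $|u_p-c|\le1$ before the step.

Candidates are scored at their new positions. The *score* of the root is $(u_o-E)/R$. The score of a seed $p$ at level $j$ is

$$\omega_j\ln\frac{u_p}{R\omega_j}-\mathrm{age}(p),$$

or $-\infty$ if $u_p\le0$. In the adaptive instance, $\mathrm{age}(p)$ is the number of steps that $p$ has taken as a leader. In the static instance, it is zero. At each level, a candidate with the largest score becomes the leader if that score is nonnegative. Otherwise the level has no leader.

Since $\ln s\le s-1$, a leader at level $j\ge1$ has score at most $u_p/R$ and satisfies

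$$u_p\ge R\,(\omega_j+\mathrm{age}(p)).\tag{4.7}$$

In the adaptive instance, we start from the empty set of cells. At each time $t\le T$, we add all cells $(p,c)$ such that $p$ is a leader and $|u_p-c|\le4$. Call the resulting set $S_t$. The rule then receives the value and derivatives of $\Phi_{S_t}$ at $w_t$.

Finally, define

$$\beta(z)=\Big(1+\frac1z\Big)^{-1}\ \text{(static)},\qquad\beta(z)=\Big(1+\frac1z+\frac{Q^k}{1+Q^{k-6}z}\Big)^{-1}\ \text{(adaptive)}.$$

The next lemma describes the motion of a leader and of its seeds.

**Lemma 4.4.** In the adaptive instance, every $S_t$ satisfies (4.5), and $\Phi_{S_T}=\Phi_{S_t}$ near $w_t$. In both instances, let $p$ be a leader at level $j$ and time $t\le T$, with $t<T$ in (b) and (c).

(a) We have $\partial F_S/\partial u_p\ge u_p/2$ if $j\ge1$, and $\partial F_S/\partial u_p\ge E/2$ if $j=0$.

(b) We have $\beta(z_j)u_p/10\le d_p\le2\beta(z_j)u_p$ if $j\ge1$, and $0<d_p\le2Ez_0$ if $j=0$.

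(c) Every seed $q$ of a cell $(p,c)$ with $|u_p-c|\le1$ satisfies $u_q^+\ge Q^2(\alpha_qd_p-10)$.

*Proof.* We use induction on $t$, together with two further statements about each leader $p$.

- **(H1)** The depth of $p$ is at most $t$, and $u_p\le XQ^{3t}$. Before $p$ became a leader, $|u_p|\le10Q^2$. Since then it has remained a leader, and $u_p$ has decreased at every step.
- **(H2)** If $|u_p-c|\le4$, every child $q$ of $(p,c)$ has satisfied $|u_q|\le e_q$ at all times up to $t$.

At time zero, (H1) holds. Assume (H1) at time $t$ and all statements at earlier times. In particular, all the cells used below exist.

*Consistency.* Suppose that $(p,c)$ is first added at time $t$. By (H1), every earlier value of $u_p$ is at most $10Q^2$ or greater than $c+4$. The new terms therefore vanish near all earlier iterates. If $p$ is a seed, it now has at most $9(\mathrm{age}(p)+1)\le9u_p/R$ cells in $S_t$, by (4.7). Each has $c\ge u_p-4\ge u_p/2$. This proves (4.5).

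*Proof of (H2).* Until $u_p$ first enters $[c-4,c+4]$, row $q$ of (4.6) keeps $u_q$ at zero. From that time until time $t$, $u_p$ stays in this interval. So the intervening displacements $d_p$ are positive and sum to at most $8$. As long as $|u_q|\le e_q$, row $q$ reads

$$u_q^+=(1-\alpha_q)u_q-\alpha_q\frac{b_q}{D_q}\big(\Gamma(u_p-c)-\Gamma'(u_p-c)d_p\big).\tag{4.8}$$

For a seed, this is a convex combination of numbers of modulus at most $10Q^2=e_q$.

For a brake, (4.8) gives $|u_q^+|\le|u_q|+10b_qz_j$. At each of these earlier steps, (b) gives $1+1/z_j+Q^k\ge R/(10d_p)$. As $d_p\le8$, it follows that $z_j\le20d_p/R$. Summing yields $|u_q|\le1600b_q/R\le e_q$.

*Proof of (a)–(c).* Since $u_p\ge R$, the leader is not coupled to its parent. By (H2), the children of its nearby cells are not coupled to their own children. Hence $p$ and these children form a separate block of (4.6).

Let $U(u_p)$ be the sum of the terms of $F_S$ that depend only on $u_p$. By (4.3),

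$$\partial F_S/\partial u_p=U'+O(1/Q),\qquad\partial^2F_S/\partial u_p^2=U''+O(1/Q).$$

Substituting (4.8) into row $p$ gives

$$\Big(U''+\frac1{z_j}-\sum_q\alpha_q\frac{b_q^2}{D_q}\Gamma'(u_p-c)^2+O(1/Q)\Big)d_p=U'+O(Q^k).\tag{4.9}$$

Here $q$ runs over the children in the block, and $c$ is the cell of $q$.

For the root, $E/\sqrt2\le U'\le E$ and $0\le U''\le1$, and the sum is $O(1/Q)$. Since $z_0\le1$ and $E\ge Q^{2k}$, this gives (a) and (b).

For a seed, (4.4) and the count of cells above give $U'=u_p(1+O(1/Q))$. In the static instance, the bracket in (4.9) is $1+1/z_j+O(1/Q)$. In the adaptive instance, it is

$$1+\frac1{z_j}+\frac{Q^k}{1+Q^{k-6}z_j}\sum_c\Gamma'(u_p-c)^2+O(1/Q),$$

and the last sum lies in $[1,9]$. This gives (a) and (b). Part (c) follows from (4.8), because $\Gamma'=1$ and $|\Gamma|\le1$ on $[-1,1]$.

*Proof of (H1) at time $t+1$.* A continuing leader has moved down, by (b). A new leader $q$ was bounded by $10Q^2$ at all earlier times, by (H2). Its depth is one more than that of its parent $p$. By (4.8), $u_q^+\le Q^2(10+d_p)\le Q^3u_p$. ∎

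### 4.3 Iteration complexity

Let $V_t$ be the sum of the scores of the leaders at time $t$. We show that no step reduces this sum by much.

**Lemma 4.5.** In both instances, $V_{t+1}\ge V_t-Q/4$ for all $t<T$.

*Proof.* Let $h\ge5$ be the integer with $Q^5\le z_h<Q^6$.

*Step 1: levels $i\ge h$ do not lose score.* Suppose that such a level has a leader $p$. Then $\beta(z_i)\ge1/(3Q)$, and the seeds of $p$ at the same level have $\alpha_q\ge1/2$. Lemma 4.4 gives a new candidate of size at least

$$Q^2\big(u_p/(60Q)-10\big)\ge\sqrt Q\,u_p.$$

So this level gains at least $\frac12\omega_i\ln Q$. A level without a leader loses nothing. It gains at least $\frac12\omega_i\ln Q$ if it receives a candidate of size at least $\sqrt Q\,R\omega_i$.

*Step 2: a lower leader produces a gain.* Let $C_1$ be a constant, absolute in the static case and dependent only on $k$ in the adaptive case. Suppose that a leader $p$ at level $j<h$ and a number $\Theta$ satisfy

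$$\Theta\le\omega_h,\qquad\Theta\le C_1\min\{d_p/R,\ \omega_jz_j\}.\tag{4.10}$$

We claim that the levels $i\ge h$ together gain at least $\Theta-1$.

We may assume $\Theta>1$. Let $i$ be the largest integer with $\omega_i\ge\Theta$. Then $h\le i<J$ and $\omega_i<\eta\Theta$. Let $q$ be a seed at level $i$ as in Lemma 4.4(c), and put $l=i-j$.

Since $z_i\ge Q^5$, we have $D_qz_i\ge(1+l)^{-2}$. This bounds $\alpha_q$ below by a constant in the adaptive case, and in the static case if $l\le5$. In the static case with $l\ge6$, (4.10) gives

$$z_i=Q^lz_j\ge\frac{(Q/\eta)^l}{C_1\eta}\ge Q^5(1+l)^2,$$

so $\alpha_q\ge1/2$. In every case, for large $Q$,

$$u_q^+\ge Q^2(\alpha_qR\Theta/C_1-10)\ge Q^{3/2}R\Theta\ge\sqrt Q\,R\omega_i.$$

By Step 1, level $i$ gains at least $\omega_i\ge\Theta$. This proves the claim.

*Step 3: losses below level $h$.* Put $L_o=d_o/R$ for the root and $L_p=2\omega_jd_p/u_p$ for a leader at level $1\le j<h$. The root loses at most $L_o$. If $d_p\le u_p/2$, level $j\ge1$ loses at most $L_p$, plus one for the age in the adaptive case. Lemma 4.4(b) and (4.7) give

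$$L_p\le4\min\{d_p/R,\ \omega_jz_j\}\tag{4.11}$$

for all these leaders, including the root. Since $z_{h-l}<Q^{6-l}$ and $\eta\le Q$, we also have

$$L_o\le2\omega_h/Q,\qquad L_p\le4\omega_h\eta^l\beta(z_{h-l})\quad\text{for }j=h-l\ge1.\tag{4.12}$$

If there is no leader below level $h$, Step 1 completes the proof. Assume that there is one.

*Step 4: the adaptive instance.* For $l\ge1$,

$$\beta(z_{h-l})\le\min\{Q^{6-l},\ Q^{-k}+Q^{-l}\}\le2/Q.$$

Hence $d_p\le u_p/2$ at every level $1\le j<h$. Use the second entry of the minimum for $l\le k$ and the first for $l>k$. This gives $\eta^l\beta(z_{h-l})\le2Q^{-6/k}$, so every $L_p$ is at most $8Q^{-6/k}\omega_h$.

Let $\Theta=\sum_pL_p$. For large $Q$, the leader with the largest $L_p$ satisfies (4.10) with $C_1=4(J+1)$. Step 2 gives $V_{t+1}\ge V_t-J-1$.

*Step 5: the static instance.* Call a leader *slow* if it is the root or its level is at most $h-7$. A slow seed has $z_j<1/Q$, so $d_p\le u_p/2$ and $\omega_jz_j/10\le L_p\le4\omega_jz_j$.

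Let $\Theta$ be the sum of $L_p$ over the slow leaders. The numbers $\omega_jz_j$ grow geometrically with ratio $Q/\eta$. Thus $\Theta$ is at most an absolute constant times its largest term, and $\Theta=O(\omega_h/Q)$ by (4.12). If all leaders below level $h$ are slow, (4.11) and Step 2 give $V_{t+1}\ge V_t-1$.

Otherwise, consider any leader $p$ at a level $j\ge1$ with $h-6\le j<h$. Then $z_j\ge1/Q$ and $d_p\ge u_p/(20Q)$. Its seeds at the same level have $\alpha_q\ge Q^{-6}/2$. Since $u_p\ge Q^{14}$, Lemma 4.4(c) gives a candidate of size at least $Q^{-6}u_p$. So level $j$ loses at most $6\omega_j\ln Q$. The total loss is therefore at most

$$36\eta^6\omega_h\ln Q+\Theta\le40\,\omega_h\ln Q.$$

For $h\le i\le J$, the seeds of $p$ at level $i$ have $D_qz_i\ge Q^{i-h}/(i-h+7)^2\ge1/49$. Lemma 4.4(c) gives a candidate of size at least $\sqrt Q\,u_p\ge\sqrt Q\,R\omega_i$. By Step 1, the total gain is at least

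$$\tfrac12\ln Q\sum_{i=h}^J\omega_i\ge50(\omega_h-1)\ln Q.$$

This also holds when $h>J$, since then $\omega_h<1$. Hence $V_{t+1}\ge V_t-50\ln Q$. ∎

Since $X\ge4E$, we have $V_0\ge3X/(4R)$. Lemma 4.5 then gives $V_t\ge X/(2R)\ge2E/R$ for all $t\le T$.

If the root is a leader at time $t$, then $\|\nabla\Phi_S(w_t)\|\ge E/2$ by Lemma 4.4(a). If it is not, then summing over the leaders gives

$$2E\le RV_t\le\sum_pu_p\le2\|\nabla\Phi_S(w_t)\|\sum_{j\ge1}Q^{-j/2}\le\|\nabla\Phi_S(w_t)\|.$$

Lemmas 4.1 and 4.3 therefore produce a minimax problem with

$$T_\epsilon\ge T+1\ge\frac{K\eta^J}{200\,Q^8},\qquad\text{provided that}\quad\kappa\ge2M^2Q^J\ \text{ and }\ \nu\ge EM^6.\tag{4.13}$$

It remains to choose the parameters.

**Theorem 4.6.** For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $K\ge800$ and $\min\{\nu,\kappa\}\ge C_\delta$, then for every radius rule there is a problem satisfying Assumption 2.1 on which

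$$T_\epsilon\ge\frac K{200}\min\{\nu,\kappa\}^{1-\delta}.$$

*Proof.* Use the adaptive instance. The dimension, the starting point and the scalings of Lemma 4.1 do not depend on $S$. By Lemma 4.4, the rule therefore generates the constructed iterates when it is run on the single problem obtained from $\Phi_{S_T}$.

Choose $k$ with $(k^2-6k-8)/(k^2+21k)\ge1-\delta$, and define $Q$ by $Q^{k^2+21k}=\min\{\nu,\kappa\}$. If $C_\delta$ is large, then $Q$ is large enough for the preceding lemmas and $M\le Q^{3k+1}$. Also $E\le Q^{k^2+2k}$. Hence both conditions in (4.13) hold, and $\eta^JQ^{-8}=Q^{k^2-6k-8}$ gives the bound. ∎

**Theorem 4.7.** There are absolute constants $C,c_0>0$ with the following property. If $K\ge800$ and $C\le\nu\le\kappa^{1/C}$, then there is a problem satisfying Assumption 2.1 on which every trust region sequence has

$$T_\epsilon\ge\frac{c_0K\nu}{\ln^{12}\nu}=\frac{c_0}{\ln^{12}\nu}\cdot\frac{\sqrt\kappa\,\rho\,\Delta}{\mu\,\epsilon}.$$

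*Proof.* Use the static instance. Here $Q$ is an absolute constant, so $EM^6=C'J^{12}\eta^J$ for an absolute constant $C'$. Take the largest $J$ for which this is at most $\nu$. Then $J=O(\ln\nu)$ and $\eta^J=\Omega(\nu/\ln^{12}\nu)$. For large $C$, we have $\eta^J\ge Q^7$ and $2M^2Q^J\le\nu^C\le\kappa$. Now apply (4.13). ∎

In a method that rejects steps, the $t$-th trial point is the end of a trust region sequence with at most $t$ steps. Theorem 4.7 thus applies to all such methods with exact derivatives and exact steps, including MINIMAX-TRACE with any parameters.

**Corollary 4.8.** Suppose that $K\ge\ln(2\kappa)$, and consider bounds of the form

$$T_\epsilon=O\big(\kappa^a\sqrt\rho\,\Delta\,\epsilon^{-3/2}+\ln\ln(16\kappa)\big)$$

that hold uniformly in $\epsilon$ and over all problems satisfying Assumption 2.1. Some radius rule achieves $a=5/4$, and none achieves $a<5/4$. Moreover, there is an absolute constant $a_0>3/4$ such that no choice of radii, with or without rejected steps, achieves $a<a_0$.

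*Proof.* The upper bound follows from Theorem 3.2, (1.2) and $\min\{\sqrt\nu+\nu,\kappa\}\le2\sqrt{\kappa\nu}$. For the lower bounds, let $\kappa\to\infty$. Take $\nu=\kappa$ in Theorem 4.6, and take $\nu=\kappa^{1/C}$ in Theorem 4.7. The latter gives $a_0=3/4+1/(2C)$. ∎

## 5 Conclusions

With exact derivatives and exact steps, changing only the radius of MINIMAX-TR gives the leading term $K\min\{\sqrt\nu+\nu,\kappa\}$. For large $K$ and $\kappa$, no deterministic rule that accepts every step improves this term by a power of $\min\{\nu,\kappa\}$. In the range $C\le\nu\le\kappa^{1/C}$, it is tight up to logarithms for arbitrary radii.

We have not determined the complexity of randomized rules, or of rules with rejected steps, for larger $\nu$. The lower bounds use problems of very high dimension. They do not cover inexact steps or trust regions defined by other norms.
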